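\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\En}{\mathcal E}

\begin{document}

\title{Minimax Estimation of a Rough Volatility Function from a Space-Transformed Brownian Motion Observed with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of $\sigma^2$ from $Y_i=\sigma(i/n)W_{i/n}+\tau(i/n)\epsilon_{i,n}$, $i=1,\dots,n$, where $W$ is a Brownian motion and the errors are independent and centered with bounded fourth moments. Munk and Schmidt-Hieber obtained the $\MISE$ rate $n^{-\alpha/(2\alpha+1)}$ for Sobolev smoothness $\alpha>3/2$ and smooth $\tau$. We determine the minimax exponent for every $\alpha$, with no smoothness assumption on $\tau$. Their rate remains exact for all $\alpha>\alpha_*=(5+\sqrt{793})/48\approx0.691$, and this threshold is sharp. For $1/2<\alpha\le\alpha_*$ the minimax rate is $n^{-8(2\alpha-1)/(8\alpha+5)}$ up to a logarithmic factor, and for $\alpha\le1/2$ no estimator is uniformly consistent. Over H\"older balls the threshold is $(1+\sqrt{17})/8$, and a different rate holds below it.
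\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
Y_i=\sigma\Big(\frac in\Big)W_{i/n}+e_i,\qquad e_i=\tau\Big(\frac in\Big)\epsilon_{i,n},\qquad i=1,\dots,n.
\end{equation}
Here $W$ is a standard Brownian motion and $\sigma$ is an unknown deterministic function, positive and continuous. The errors $e_i$ are centered, independent of each other and of $W$, and satisfy $\E e_i^4\le\kappa$ for a fixed $\kappa$. The risk of an estimator is $\MISE(\hat\sigma^2)=\E\|\hat\sigma^2-\sigma^2\|_2^2$.

Munk and Schmidt-Hieber \cite{MS} introduced (\ref{model}) and called $\sigma(t)W_t$ a space-transformed Brownian motion (sBM). They treated it alongside the time-transformed Brownian motion (tBM) $\int_0^t\sigma\,dW$. For constant $\sigma$ the two coincide, and the optimal mean squared error under Gaussian noise is of order $n^{-1/2}$ (see \cite{GJ,St}). For sBM, the main theorem of \cite{MS} gives $\MISE=O(n^{-\alpha/(2\alpha+1)})$ when $\sigma^2$ has Sobolev smoothness $\alpha>3/2$ and $\tau^2$ has smoothness $\beta>5/4$. Lower bounds of this order are proved there for integer $\alpha$, and in \cite{MS2} for H\"older classes with $\alpha\ge1$.

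Later work has concentrated on tBM and on It\^o semimartingales. Rei\ss{} \cite{R} proved asymptotic equivalence of the noisy tBM model with a Gaussian shift for H\"older index above $(1+\sqrt5)/4$. Hoffmann, Munk and Schmidt-Hieber \cite{HMS} obtained the above rate, up to logarithms, over Besov balls that cover every $\alpha>1/2$. For $\alpha\ge1$, sBM is an It\^o process with drift $\sigma'(t)W_t$, so such methods are relevant to it. For $\alpha<1$ it need not be a semimartingale, and we know of no minimax result for (\ref{model}) in that range.

\medskip\noindent
{\em Results:} Let $\mathcal R_n(\alpha)$ be the minimax $\MISE$ in model (\ref{model}) over the Sobolev $s$-ellipsoids of \cite{MS} and over all errors as above. Put
\[
\alpha_*=\frac{5+\sqrt{793}}{48}=0.6908\ldots,
\]
the positive solution of $\alpha/(2\alpha+1)=8(2\alpha-1)/(8\alpha+5)$. We prove that
\begin{align*}
&\mathcal R_n(\alpha)\asymp n^{-\frac{\alpha}{2\alpha+1}}&&\text{for }\alpha>\alpha_*,\\
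&n^{-\frac{8(2\alpha-1)}{8\alpha+5}}\lesssim\mathcal R_n(\alpha)\lesssim n^{-\frac{8(2\alpha-1)}{8\alpha+5}}\log^{16}n&&\text{for }1/2<\alpha\le\alpha_*,\\
&\mathcal R_n(\alpha)\asymp1&&\text{for }0<\alpha\le1/2.
\end{align*}
Thus the condition $\alpha>3/2$ of \cite{MS} can be replaced by $\alpha>\alpha_*$, but by no smaller threshold, and the condition on $\beta$ can be dropped. All lower bounds hold for Gaussian noise of known variance. In view of \cite{HMS}, sBM is harder than tBM by a power of $n$ when $1/2<\alpha<\alpha_*$. We also find the minimax exponent over H\"older balls of index $\alpha\in(1/2,1)$. We do not determine the logarithmic factor for $1/2<\alpha\le\alpha_*$, and we claim nothing new for tBM.

The closest precedent for a change of rate of this kind is due to Wang, Brown, Cai and Levine \cite{WBCL}. They showed that a rough mean slows down variance estimation in regression, since a randomized mean can imitate variance. Our lower bound starts from that idea. In (\ref{model}), however, one function acts as both mean and variance, and the imitation has to match the path of $W$ although $\sigma$ may not depend on that path. The main new step is a prior that achieves this.

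Section \ref{sec.disc} explains the rates informally, and Section \ref{sec.pre} fixes the notation. The estimators are given in Section \ref{sec.est} and the lower bounds in Section \ref{sec.minimax}. The longer proofs are in the appendices.

\section{Discussion of Model (\ref{model})}\label{sec.disc}

This section is heuristic and is not used in the proofs. The process $X_t=\sigma(t)W_t$ carries two kinds of information about $\sigma$.

\medskip
{\bf Small increments:} Formally $dX=\sigma\,dW+W\,d\sigma$. Squared increments at a scale $1/M$, $M\ge\sqrt n$, estimate the mean of $\sigma^2$ over an interval of length $h$ with standard deviation $M^{3/2}/(n\sqrt h)$. The term $W\,d\sigma$ adds a bias of up to $M^{1-2\alpha}/h$, which is reached when all the roughness of $\sigma$ lies in this interval. Where $\sigma$ is rough, one should therefore take $M$ larger than the customary $\sqrt n$.

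\medskip
{\bf The level of the path:} Away from the zeros of $W$, the relative change of $W$ over the interval is about $\sqrt h$. A larger relative change of $\sigma$ can be read directly from $X$. This source of information is absent for tBM.

\medskip
{\bf Comparison:} A bump of height $\delta$ and width $h$ just escapes both methods if
\[
\delta\asymp\sqrt h\asymp M^{3/2}/(n\sqrt h)\asymp M^{1-2\alpha}/h .
\]
Its squared $L^2$-norm is then $\delta^2h\asymp n^{-8(2\alpha-1)/(8\alpha+5)}$.

\section{Smoothness Classes and Technical Preliminaries}\label{sec.pre}

Fix $0<l<u<\infty$ and $Q>0$.

\begin{defi}[\cite{MS}]
For $\alpha>0$, the bounded Sobolev $s$-ellipsoid $\Theta_s^b(\alpha,Q)$ consists of the continuous functions $f:[0,1]\to[l,u]$ whose coefficients $\theta_j=\int_0^1f(x)\cos(j\pi x)\,dx$ satisfy $\sum_{j\ge1}j^{2\alpha}\theta_j^2\le Q$.
\end{defi}

We have added continuity so that the point values in (\ref{model}) are defined. For $\alpha>1/2$ this only selects a version of $f$. For $\alpha<1$, the H\"older ball $\mathcal C^b(\alpha,Q)$ consists of the $f:[0,1]\to[l,u]$ with $|f(x)-f(y)|\le Q|x-y|^\alpha$.

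Throughout, $n$ is sufficiently large, $f=\sigma^2$, $\gamma=2\alpha-1$, $L=\log n$, and $m$ is the largest power of two not exceeding $\sqrt n$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\alpha,Q,l,u,\kappa$, and in the lower bounds on $\tau$. We write $\Pi_{\mathcal J}$ for the projection onto a closed interval $\mathcal J$. A dyadic interval is a set $I=(j2^{-p},(j+1)2^{-p}]\subset(0,1]$. Its left endpoint is $t_I$, its dyadic parent is $I^*$, and $f_I$ is the mean of $f$ over $I$.

Let $M$ be a power of two with $m\le M\le n^{2/3}$, and put $k=\lfloor n/(4M)\rfloor$. Dyadic intervals $K$ of length $1/M$ are called $M$-cells. Split the first $4k$ observations in $K$ into four consecutive groups of size $k$, with means $\bar Y_1,\dots,\bar Y_4$, and set
\begin{equation}\label{Z}
Z_K=\frac n{kM}\,(\bar Y_4-\bar Y_1)(\bar Y_3-\bar Y_2).
\end{equation}
This combines pre-averaging \cite{JLMPV} with the nested increments of Zhou \cite{Z}. The two factors use disjoint errors, so the noise causes no bias, whatever $\tau$ is. For $n^{-1/4}\le h\le1$ let
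\[
\mathcal M_h=\{M\text{ a power of two}:\ m\le M\le(nh)^{2/3}\},\qquad s_{h,M}=\frac{M^{3/2}}{n\sqrt h}.
\]
Then $m\in\mathcal M_h$, and $s_{h,M}\le1$ for $M\in\mathcal M_h$.

\section{Estimators and Rates of Convergence}\label{sec.est}

The bounds in this section are uniform over the errors allowed in (\ref{model}). They are proved in Appendix \ref{app.up}.

\subsection{Estimation for $\alpha\ge3/4$}

In this range one scale suffices. Summing over all $m$-cells $K$, define
\[
\hat\theta_j=\sum_KZ_K\cos(j\pi t_K),\qquad\hat\sigma_N^2(t)=\hat\theta_0+2\sum_{j=1}^N\hat\theta_j\cos(j\pi t).
\]

\begin{thm}[$\MISE$ of $\hat\sigma^2_N$]\label{thm.lin}
Let $\alpha\ge3/4$ and $1\le N\le n^{1/4}$. Then
\[
\sup_{\sigma^2\in\Theta^b_s(\alpha,Q)}\MISE(\hat\sigma_N^2)\lesssim N^{-2\alpha}+Nn^{-1/2}.
\]
The choice $N\asymp n^{1/(4\alpha+2)}$ gives the rate $n^{-\alpha/(2\alpha+1)}$.
\end{thm}

\subsection{Estimation for $1/2<\alpha<3/4$}

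We estimate the ratios $r_I=f_I/f_{I^*}$ and multiply them along the dyadic tree. Let $N\le n^{1/4}$ be a power of two, and let $I$ be dyadic of length $h\ge1/N$. For $M\in\mathcal M_h$, summing over the $M$-cells in $I$, put
\[
F_{I,M}=\Pi_{[l,u]}\Big(\frac1h\sum_{K\subset I}Z_K\Big),\qquad R_{I,M}=\frac{F_{I,M}}{F_{I^*,M}},
\]
and $\mathcal J_{I,M}=\{r:|r-R_{I,M}|\le L^5s_{h,M}\}$. To use the level of the path, let $S_I$ be the mean of $Y_iY_{i+1}$ over all $i$ with $i/n,(i+1)/n\in I$, and set
\[
\mathcal D_I=\begin{cases}\big\{r:|r-S_I/S_{I^*}|\le L^3\sqrt{h/S_{I^*}}\big\}&\text{if }S_{I^*}\ge h,\\ \mathbb R&\text{otherwise.}\end{cases}
\]
For the root $I=(0,1]$ we use the conventions $f_{I^*}=F_{I^*,M}=u$ and $\mathcal D_I=\mathbb R$.

Start from $R_{I,m}$ and project successively onto $\mathcal J_{I,M}$, $M\in\mathcal M_h$, in increasing order of $M$. Then project onto $\mathcal D_I$, and finally onto $[l/u,u/l]$. Call the result $\hat r_I$. This comparison of scales is a variant of Lepski's method \cite{LMS}. The estimator is
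\[
\tilde\sigma_N^2(t)=\Pi_{[l,u]}\Big(u\prod_{I\ni t,\ |I|\ge1/N}\hat r_I\Big).
\]

\begin{thm}[$\MISE$ of $\tilde\sigma^2_N$]\label{thm.non}
Let $1/2<\alpha<3/4$, and let $1\le N\le n^{1/4}$ be a power of two. Then
\[
\sup_{\sigma^2\in\Theta^b_s(\alpha,Q)}\MISE(\tilde\sigma_N^2)\lesssim N^{-2\alpha}+Nn^{-1/2}+n^{-\frac{8(2\alpha-1)}{8\alpha+5}}\log^{16}n.
\]
For $N\asymp n^{1/(4\alpha+2)}$ the bound is of order $n^{-\alpha/(2\alpha+1)}$ if $\alpha>\alpha_*$. If $\alpha\le\alpha_*$, the last term dominates.
\end{thm}

\begin{rem}
Both estimators depend on $\alpha$ only through $N$, and neither estimates $\tau$. The second uses the bounds $l$ and $u$. The powers of $\log n$ were chosen to keep the proof short.
\end{rem}

\section{Minimax}\label{sec.minimax}

In all lower bounds the $e_i$ are i.i.d.\ $\mathcal N(0,\tau^2)$ with a known constant $\tau>0$.

\begin{thm}\label{thm.low}
There is $c>0$ such that, for all large $n$,
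\[
\inf_{\hat\sigma^2}\sup_{\sigma^2\in\Theta^b_s(\alpha,Q)}\MISE(\hat\sigma^2)\ge
\begin{cases}c\,\max\big\{n^{-\frac\alpha{2\alpha+1}},\,n^{-\frac{8(2\alpha-1)}{8\alpha+5}}\big\}&\text{if }\alpha>1/2,\\ c&\text{if }0<\alpha\le1/2.\end{cases}
\]
\end{thm}

We first construct the priors. After rescaling the data we may assume $l<1<u$. Fix a nonzero smooth function $\phi$ with compact support in $(0,1)$ and $0\le\phi\le1$. For a dyadic $I\subset(1/2,1]$ of length $h$, let $\phi_I(t)=\phi((t-t_I)/h)$. Let $M\in[m,n]$ be a power of two and let $\delta>0$. These quantities depend on $n$, and we assume
\begin{equation}\label{cond}
J:=hM=2^d\to\infty,\qquad\delta^2\le h,\qquad\delta^2hn^2\le M^3,\qquad hL^5/\delta\to0 .
\end{equation}
In particular $\delta\le h/\delta=o(L^{-5})$. Put $t_j=t_I+j/M$ for $0\le j\le J$.

Let $\eta_{p,k}$, $1\le p\le d$, $0\le k<2^p$, have density $\cos^2(\pi x/2)$ on $[-1,1]$, and let $z_j\sim\mathcal N(0,1)$. All these variables are independent of each other, of $W$ and of the errors. For $0\le j<J$ define
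\begin{equation}\label{v}
v_j=\delta\Big(3+\sum_{p=1}^dp^{-2}\eta_{p,\lfloor j2^{p-d}\rfloor}\Big)\in[\delta,5\delta].
\end{equation}
Define a bridge with these random step variances by $G_0=G_J=0$ and
\[
G_{j+1}=G_j-\frac{G_j}{J-j}+\sqrt{v_j/M}\,z_j,\qquad0\le j\le J-2 .
\]
For $\vartheta\in\{0,1\}$ and $a=c_0\delta$, with a constant $c_0\in(0,1]$, let
\begin{equation}\label{prior}
g_j=\vartheta a\phi_I(t_j)+G_j,\qquad\sigma(t_j)=e^{g_j},\qquad\sigma\text{ linear on each }[t_j,t_{j+1}].
\end{equation}

Solving the recursion gives, for $j<j'<J$,
\[
G_{j'}=\frac{J-j'}{J-j}G_j+\sum_{j\le i<j'}\frac{J-j'}{J-i-1}\sqrt{v_i/M}\,z_i .
\]
Hence $G$ is centered Gaussian given $\eta$. Taking first $j=0$ and then general $j$, we get for all $0\le j,j'\le J$
\begin{equation}\label{G}
\Var(G_j\mid\eta)\le10\delta(J-j)/M,\qquad\Var(G_j-G_{j'}\mid\eta)\le15\delta|t_j-t_{j'}| .
\end{equation}
By a union bound, for a numerical constant $C$ the event
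\[
\mathcal B_I=\big\{|G_j-G_{j'}|\le C(\delta L|t_j-t_{j'}|)^{1/2}\text{ for all }j,j'\big\}
\]
has probability at least $1-n^{-2}$. Since $\delta hL=o(\delta^2)$, on $\mathcal B_I$ we have
\begin{equation}\label{close}
\max_j|g_j|\le2a,\qquad\sup_I|\sigma^2-1-2\vartheta a\phi_I|=o(\delta).
\end{equation}

The next result is proved in Appendix \ref{app.low}.

\begin{prop}\label{prop}
Fix $\sigma$ outside $I$, with value $1$ at the endpoints of $I$. Let $P_\vartheta$ be the law of $(Y_1,\dots,Y_n)$ when $\sigma$ is chosen on $I$ in one of the following ways.
\begin{itemize}
\item[(i)] $\sigma^2=1+\vartheta a\phi_I$, where $h\ge1/m$ and $a>0$ is any number with $a^2(h\sqrt n+1/h)\le c_0^2$.
\item[(ii)] $\sigma$ is drawn according to (\ref{prior}), and (\ref{cond}) holds.
\end{itemize}
If $c_0$ is small enough, depending only on $\tau$ and $\phi$, then $\TV(P_0,P_1)\le1/2$ for large $n$, uniformly in the position of $I$ and in $\sigma$ outside $I$.
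\end{prop}

\begin{proof}[Proof of Theorem \ref{thm.low}]
We use the standard reductions to testing (see \cite[Chapter 2]{T}).

\smallskip\noindent
(a) {\em The rate $n^{-\alpha/(2\alpha+1)}$ for $\alpha>1/2$.} Take a dyadic $h\asymp n^{-1/(4\alpha+2)}$ and $a=c_1h^\alpha$. Consider $f=1+a\sum_I\vartheta_I\phi_I$, where $\vartheta_I\in\{0,1\}$ and $I$ runs over the dyadic intervals of length $h$ in $(1/2,1]$. Integration by parts and Parseval's identity give $\sum_{j\ge1}j^{2r}\theta_j^2\le C_ra^2h^{-2r}$ for integers $r\ge0$. H\"older's inequality extends this to $r=\alpha$. For small $c_1$, all these functions therefore lie in $\Theta_s^b(\alpha,Q)$, and Proposition \ref{prop}(i) applies to any two that differ in one $\vartheta_I$. Assouad's lemma yields a lower bound of order $a^2\asymp n^{-\alpha/(2\alpha+1)}$.

\smallskip\noindent
(b) {\em The second rate.} Since $\alpha_*<3/4$, it suffices to treat $1/2<\alpha<3/4$. Let $M$ be $n^{6/(8\alpha+5)}$ rounded up to a power of two. Let $h$ be $c_1n^{-4\gamma/(8\alpha+5)}$ rounded down to a power of two, where $c_1\le1$, and let $\delta=\sqrt h$. Then (\ref{cond}) holds. Use (\ref{prior}) on a single interval $I$, and put $\sigma=1$ elsewhere.

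With $r=|x-y|$, (\ref{G}) and linear interpolation give
\[
\E\big[(f(x)-f(y))^2;\mathcal B_I\big]\lesssim\delta\min(r,Mr^2)+\delta^2\min(1,r^2/h^2).
\]
The left side vanishes unless $x$ or $y$ lies in $I$. By Lemma \ref{lem.sob},
\[
\E\Big[\sum_{j\ge1}j^{2\alpha}\theta_j^2;\mathcal B_I\Big]\lesssim\delta hM^{\gamma}+\delta^2h^{1-2\alpha}\lesssim c_1^{3/2}+o(1).
\]
So for small $c_1$ and either $\vartheta$, with probability at least $7/8$ the event $\mathcal B_I$ holds and $f\in\Theta^b_s(\alpha,Q)$.

Let $\vartheta$ be uniform on $\{0,1\}$. Given an estimator, guess $\vartheta$ by choosing the nearer of $1$ and $1+2a\phi_I$ in $L^2(I)$. By Proposition \ref{prop}(ii), the guess is wrong with probability at least $1/4$. By (\ref{close}), a wrong guess on $\mathcal B_I$ implies
\begin{equation}\label{loss}
\int_I(\hat\sigma^2-\sigma^2)^2\gtrsim\delta^2h .
\end{equation}
Thus, with probability at least $1/8$, the function $f$ lies in the class and (\ref{loss}) holds. The maximal risk is therefore at least a constant times $h^2\asymp n^{-8\gamma/(8\alpha+5)}$.

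\smallskip\noindent
(c) {\em The case $\alpha\le1/2$.} Let $b_r=\sum_{j=1}^r1/j$ and $\psi(x)=b_r^{-1}\sum_{j=1}^rj^{-1}\cos(2\pi njx)$. The functions $l$ and $l+(u-l)(1-\psi)/2$ take values in $[l,u]$ and agree at all design points. Their $L^2$-distance is at least $(u-l)/2$. For the second function, $\sum_jj^{2\alpha}\theta_j^2\lesssim n/b_r$, so both lie in the class when $r$ is large.
\end{proof}

The hypotheses in part (b) concentrate their roughness on one short interval. A H\"older condition prevents this, and the rate changes.

\begin{thm}\label{thm.hol}
Let $1/2<\alpha<1$ and $\alpha_H=(1+\sqrt{17})/8$. The minimax $\MISE$ $\mathcal R_n^H$ over $\mathcal C^b(\alpha,Q)$ satisfies $\mathcal R^H_n\asymp n^{-\alpha/(2\alpha+1)}$ for $\alpha\ge\alpha_H$. For $\alpha<\alpha_H$,
\[
n^{-\frac{4\alpha(2\alpha-1)}{(4\alpha-1)(\alpha+1)}}\log^{-2}n\ \lesssim\ \mathcal R_n^H\ \lesssim\ n^{-\frac{4\alpha(2\alpha-1)}{(4\alpha-1)(\alpha+1)}} .
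\]
The upper bounds hold uniformly over the errors allowed in (\ref{model}).
\end{thm}

\begin{proof}
Put $b=(4\alpha-1)(\alpha+1)$, $h_0=n^{-2\gamma/b}$ and $M_0=n^{2\alpha/b}$. Then $M_0^3=n^2h_0^{2\alpha+1}$ and $M_0^{-\gamma}=h_0^\alpha$. For $\alpha<\alpha_H$ we have $\sqrt n\le M_0\le(nh_0)^{2/3}$, and hence $h_0\ge n^{-1/4}$.

For the upper bounds, estimate $f$ by $F_{I,M}$ on each dyadic $I$ of length $h$. In Lemma \ref{lem.main} we now have $\Omega\lesssim hM^{-\gamma}$, so
\[
\MISE\lesssim h^{2\alpha}+M^3/(n^2h)+M^{-2\gamma}.
\]
For $\alpha\ge\alpha_H$, which means $\gamma\ge\alpha/(2\alpha+1)$, take $M=m$ and $h\asymp n^{-1/(4\alpha+2)}$. Otherwise round $h_0$ up and $M_0$ down to powers of two.

The hypotheses of part (a) above lie in $\mathcal C^b(\alpha,Q)$ for small $c_1$, which gives the lower bound for $\alpha\ge\alpha_H$. For $\alpha<\alpha_H$, round $h_0$ down and $M_0$ up, and take $\delta=c_1h^\alpha/L$. Then (\ref{cond}) holds. Use (\ref{prior}) independently on all dyadic $I\subset(1/2,1]$ of length $h$, with independent uniform $\vartheta_I$, and put $\sigma=1$ on $[0,1/2]$. With probability $1-o(1)$ all the events $\mathcal B_I$ hold. The H\"older constant of $f$ is then $\lesssim\delta h^{-\alpha}+(\delta LM^\gamma)^{1/2}\lesssim\sqrt{c_1}$, so $f$ is in the class for small $c_1$. Condition on $\sigma$ outside $I$ and argue as in part (b). For each $I$, with probability at least $1/8$, $f$ is in the class and (\ref{loss}) holds. Summing over the $1/(2h)$ intervals gives a lower bound of order $\delta^2$.
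\end{proof}

\begin{appendices}

\section{Convergence Rates of $\hat\sigma^2_N$ and $\tilde\sigma_N^2$}\label{app.up}

\subsection{Preliminary Results and Notation}

For an interval $I$, let $\omega_I$ be the oscillation of $\sigma$ on $I$, and set
\[
w_I=\sup_{t\in I}|W_t|+|I|^{1/2},\qquad\En(I)=\int_I\int_I\frac{(f(x)-f(y))^2}{|x-y|^{1+2\alpha}}\,dx\,dy .
\]
The set function $\En$ is superadditive. If $f\in\Theta_s^b(\alpha,Q)$ with $1/2<\alpha<1$, then Lemma \ref{lem.sob} and $f\ge l$ give
\begin{equation}\label{osc}
\En([0,1])\lesssim1,\qquad\sum_K\omega_K^2\lesssim M^{-\gamma}\En(I)
\end{equation}
for any family of disjoint intervals $K\subset I$ of length $1/M$.

\begin{lem}\label{lem.main}
Let $l\le f\le u$, let $I$ be dyadic of length $h\ge n^{-1/4}$, and let $M\in\mathcal M_h$. For deterministic $|c_K|\le1$, summing over the $M$-cells in $I$, put
\[
T=\frac1h\sum_Kc_K\Big(Z_K-\int_Kf\Big),\qquad\Omega=\sum_K\omega_K^2,\qquad s=s_{h,M}.
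\]
If $\Omega\lesssim1$, there is a random variable $\xi\ge0$ such that
\[
|T|\le Cw_I^2\,\Omega/h+\xi,\qquad\E\xi^2\lesssim s^2,\qquad\E(\xi-L^4s)_+^2\lesssim n^{-1/3}.
\]
\end{lem}

\begin{proof}
We have $\nu:=n/(kM)\le8$, $k\le M$ and $s^2\asymp M/(hk^2)\ge1/(hM)$. Let $\mathcal F_t$ be generated by $W$ and the errors up to time $t$. For $i/n\in K$ write
\[
Y_i=\sigma(i/n)W_{t_K}+\big[\sigma(i/n)(W_{i/n}-W_{t_K})+e_i\big].
\]
Accordingly, $\bar Y_4-\bar Y_1=a_KW_{t_K}+A_K$ and $\bar Y_3-\bar Y_2=b_KW_{t_K}+B_K$, with deterministic $|a_K|,|b_K|\le\omega_K$. The pairs $(A_K,B_K)$ are centered and mutually independent. Each is independent of $\mathcal F_{t_K}$, and $\E A_K^4+\E B_K^4\lesssim k^{-2}$. Decompose $T=T_0+T_1+T_2+T_3$, where
\begin{align*}
T_0&=\frac1h\sum_Kc_K\Big(\nu\E[A_KB_K]-\int_Kf\Big),&T_1&=\frac\nu h\sum_Kc_Ka_Kb_KW_{t_K}^2,\\
T_2&=\frac\nu h\sum_Kc_KW_{t_K}(a_KB_K+b_KA_K),&T_3&=\frac\nu h\sum_Kc_K\big(A_KB_K-\E[A_KB_K]\big).
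\end{align*}
Clearly $|T_1|\le8w_I^2\Omega/h$. We treat the other terms in turn.

\smallskip\noindent
(a) The errors do not contribute to $\E[A_KB_K]$. The covariance of two nested Brownian increments is the length of the inner one. Hence $\E[A_KB_K]=\sigma^2k/n$ if $\sigma$ is constant on $K$. In general, replacing $\sigma$ by $\sigma(t_K)$ changes the expectation by $O(\omega_K/M)$. Therefore
\[
|T_0|\lesssim\frac1{hM}\sum_K\omega_K\le\Big(\frac\Omega{hM}\Big)^{1/2}\lesssim s.
\]

\noindent
(b) The term $T_2$ is a sum of martingale differences. Let $\bar\beta=(|W_{t_I}|+\sqrt h)^2\,\Omega/h$. This is $\mathcal F_{t_I}$-measurable and at most $w_I^2\Omega/h$. The inequalities of Burkholder and Minkowski, applied conditionally, give
\[
\E(T_2^4\mid\mathcal F_{t_I})^{1/2}\lesssim\frac1{h^2k}\sum_K\omega_K^2\,\E(W_{t_K}^4\mid\mathcal F_{t_I})^{1/2}\lesssim\frac{\bar\beta}{hk}.
\]
Put $U=T_2^2/\bar\beta$, with $U=0$ if $\Omega=0$. Then $|T_2|\le\bar\beta+U$, and
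\[
\E U^2\lesssim M^2/(nh)^2\le\min(s^2,n^{-1/2}).
\]

\noindent
(c) By independence, $\E T_3^2\lesssim M/(hk^2)\asymp s^2$. Let $e_i^\flat$ be $e_i\mathbb I\{|e_i|\le\sqrt k\}$ minus its mean. Define $A_K^\flat,B_K^\flat,T_3^\flat$ with $e_i^\flat$ in place of $e_i$. As $\E(e_i-e_i^\flat)^2\le\kappa/k$, the variables $A_K-A_K^\flat$ and $B_K-B_K^\flat$ have second moments $O(k^{-2})$. In
\[
A_KB_K-A_K^\flat B_K^\flat=(A_K-A_K^\flat)B_K+A_K^\flat(B_K-B_K^\flat),
\]
each product on the right has independent factors. Hence
\[
\E(T_3-T_3^\flat)^2\lesssim s^2/k\lesssim n^{-1/3}.
\]
Bernstein's inequality and Gaussian moment bounds give $\|A_K^\flat\|_p+\|B_K^\flat\|_p\lesssim pk^{-1/2}$, uniformly in $p\ge2$. Burkholder's inequality, whose constant is $O(p)$, then gives $\|T_3^\flat\|_p\lesssim p^3s$. With $p=L$ we obtain
\[
\E\big(|T_3^\flat|-L^4s/2\big)_+^2\le\frac{\E|T_3^\flat|^p}{(L^4s/2)^{p-2}}\le L^8s^2(C/L)^L\le n^{-1}.
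\]
The assertions now hold with $\xi=|T_0|+U+|T_3|$.
\end{proof}

The second lemma describes the information in the level of the path, including the behavior near zeros of $W$.

\begin{lem}\label{lem.level}
In the setting of Theorem \ref{thm.non}, let $I$ be dyadic of length $h\ge1/N$. Put $w=w_{I^*}$, or $w=w_I$ for the root. There is an event $\mathcal G_I$ with $P(\mathcal G_I^c)\lesssim n^{-1/2}/h$ on which
\[
w\le2L,\qquad r_I\in\mathcal D_I,\qquad|\hat r_I-r_I|\lesssim L^4\sqrt h/w .
\]
\end{lem}

\begin{proof}
Let $\mathcal G$ be the event that $W$ oscillates by at most $L|I'|^{1/2}$ on every dyadic $I'$ with $|I'|\ge1/N$. Then $P(\mathcal G^c)\le1/n$, and $w\le2L$ on $\mathcal G$. Since always $|\hat r_I-r_I|\le u/l$, the choice $\mathcal G_I=\mathcal G$ settles the root.

Otherwise let $I'\in\{I,I^*\}$. Let $V_{I'}$ be $S_{I'}$ minus the same statistic computed without noise. It is a mean of centered terms with bounded variances, which are uncorrelated at lags above one. So $\E V_{I'}^2\lesssim1/(nh)$. Put $\mathcal G_I=\mathcal G\cap\{|V_I|\le h,\ |V_{I^*}|\le h\}$. By Chebyshev's inequality, $P(\mathcal G_I^c)\lesssim1/(nh^3)\le n^{-1/2}/h$.

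On $\mathcal G$ we have $|W_tW_{t'}-w^2|\lesssim Lw\sqrt h$ for $t,t'\in I^*$. By (\ref{osc}) for intervals of length $1/n$ and the Cauchy--Schwarz inequality, the mean of $\sigma(i/n)\sigma((i+1)/n)$ over $I'$ is $f_{I'}+O((nh)^{-1/2})$. Since $(nh)^{-1/2}\le\sqrt h\le w\le2L$, on $\mathcal G_I$ it follows that
\begin{equation}\label{S}
|S_{I'}-w^2f_{I'}|\lesssim Lw\sqrt h,\qquad I'\in\{I,I^*\}.
\end{equation}
As $f\ge l$, this implies $w\lesssim(S_{I^*})_+^{1/2}+L\sqrt h$.

If $S_{I^*}<h$, then $\mathcal D_I=\mathbb R$ and $|\hat r_I-r_I|\le u/l\lesssim L\sqrt h/w$. If $S_{I^*}\ge h$, then $w\lesssim LS_{I^*}^{1/2}$, and (\ref{S}) gives $|S_I-r_IS_{I^*}|\lesssim L^2(hS_{I^*})^{1/2}$. Thus $r_I\in\mathcal D_I$ for large $n$, and
\[
|\hat r_I-r_I|\le2L^3(h/S_{I^*})^{1/2}\lesssim L^4\sqrt h/w.\qedhere
\]
\end{proof}

\subsection{Proofs for Estimation of $\sigma^2$}

\begin{proof}[Proof of Theorem \ref{thm.lin}]
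Apply Lemma \ref{lem.main} with $I=(0,1]$, $M=m$ and $c_K=\cos(j\pi t_K)$. Since $\Theta_s^b(\alpha,Q)\subset\Theta_s^b(3/4,Q)$, (\ref{osc}) gives $\Omega\lesssim m^{-1/2}$. Hence $\E T^2\lesssim n^{-1/2}$. Moreover $|\hat\theta_j-\theta_j-T|\le u\pi j/m\lesssim n^{-1/4}$ for $j\le N$. By Parseval's identity,
\[
\MISE(\hat\sigma_N^2)\le2\sum_{j=0}^N\E(\hat\theta_j-\theta_j)^2+2\sum_{j>N}\theta_j^2\lesssim Nn^{-1/2}+N^{-2\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.non}]
Fix a dyadic $I$ of length $h\ge1/N$, and write $\Delta_I=|\hat r_I-r_I|$. Let $w$ be as in Lemma \ref{lem.level}. Put $\En_I=\En(I^*)$, or $\En_I=\En(I)$ for the root. By (\ref{osc}), $\sum_{|I|=h}\En_I\lesssim1$.

\smallskip\noindent
(a) {\em The projections.} The quotient is a Lipschitz function on $[l,u]^2$. Lemma \ref{lem.main}, applied to $I$ and $I^*$, and (\ref{osc}) therefore give
\[
|R_{I,M}-r_I|\le\beta_M+\xi_M,\qquad\beta_M=Cw^2\En_Ih^{-1}M^{-\gamma},\qquad M\in\mathcal M_h.
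\]
Here $\E\xi_m^2\lesssim n^{-1/2}/h$, and $\zeta=\max_{M\in\mathcal M_h}(\xi_M-L^5s_{h,M})_+$ satisfies $\E\zeta^2\lesssim Ln^{-1/3}$. In particular $\dist(r_I,\mathcal J_{I,M})\le\beta_M+\zeta$.

For any closed interval $\mathcal J$ and real $z,r$,
\[
|\Pi_{\mathcal J}z-r|\le\max\{|z-r|,\dist(r,\mathcal J)\},\qquad|\Pi_{\mathcal J}z-r|\le\dist(r,\mathcal J)+|\mathcal J| .
\]
The bound $\beta_M$ is nonincreasing in $M$. On $\mathcal G_I$, the last two projections are onto intervals containing $r_I$. Consequently, on $\mathcal G_I$,
\begin{equation}\label{oracle}
\Delta_I\le\beta_m+\xi_m+\zeta,\qquad\Delta_I\le\beta_M+2L^5s_{h,M}+\zeta\quad(M\in\mathcal M_h).
\end{equation}

\noindent
(b) {\em Combining the bounds.} Put $x=x_I=\sqrt h\,L^{-6}(\Delta_I-\xi_m-\zeta)_+\mathbb I_{\mathcal G_I}$. For large $n$, (\ref{oracle}) and Lemma \ref{lem.level} yield
\begin{equation}\label{three}
x\le\sqrt h\,\beta_m,\qquad x\le\sqrt h\,\beta_M+\frac{M^{3/2}}{2n}\quad(M\in\mathcal M_h),\qquad xw\le h .
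\end{equation}
Suppose $x>0$, and let $y=\min(x,h)$. If $(ny)^{2/3}\ge m$, let $M$ be the largest power of two not exceeding $(ny)^{2/3}$. Then $M\in\mathcal M_h$ and $M^{3/2}/n\le x$, so $x\le2\sqrt h\beta_M$. If $(ny)^{2/3}<m$, use the first bound in (\ref{three}). In both cases
\[
x\lesssim w^2\En_Ih^{-1/2}(ny)^{-2\gamma/3}.
\]
Now insert $h\ge xw$ and $y\ge xw/(2L)$. With $q=3/2+2\gamma/3=(8\alpha+5)/6$, this gives
\[
x^q\lesssim w^{3/2-2\gamma/3}L^{2\gamma/3}\En_In^{-2\gamma/3}\lesssim L^{3/2}\En_In^{-2\gamma/3}.
\]
Since $3/2<q<2$,
\[
\sum_{|I|=h}x_I^2\le\Big(\sum_{|I|=h}x_I^q\Big)^{2/q}\lesssim L^2n^{-8\gamma/(8\alpha+5)}.
\]
Using $\Delta_I\le u/l$ outside $\mathcal G_I$, we conclude that
\begin{equation}\label{level}
\sum_{|I|=h}h\E\Delta_I^2\lesssim L^{14}n^{-8\gamma/(8\alpha+5)}+n^{-1/2}/h+Ln^{-1/3}.
\end{equation}

\noindent
(c) {\em Summation over levels.} Let $\bar f$ equal $f_I$ on each dyadic $I$ of length $1/N$. By (\ref{osc}), $\|f-\bar f\|_2^2\lesssim N^{-2\alpha}$. Also $\bar f(t)=u\prod_{I\ni t,\,|I|\ge1/N}r_I$. The map $z\mapsto\Pi_{[l,u]}e^z$ is Lipschitz, and so is the logarithm on $[l/u,u/l]$. Hence
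\[
|\tilde\sigma_N^2(t)-\bar f(t)|\lesssim\sum_{I\ni t,\ |I|\ge1/N}\Delta_I .
\]
Apply Minkowski's inequality over the $O(L)$ levels, together with (\ref{level}). The terms $n^{-1/2}/h$ form a geometric sequence, so
\[
\MISE(\tilde\sigma_N^2)\lesssim N^{-2\alpha}+Nn^{-1/2}+L^{16}n^{-8\gamma/(8\alpha+5)}+L^3n^{-1/3}.
\]
The last term is negligible, because $N^{-2\alpha}+Nn^{-1/2}\gtrsim n^{-3/10}$ for $\alpha<3/4$.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app.low}

Write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. We reveal an enlarged set of observations step by step and compare it with a reference law. The tool is a version of the Hellinger process bound of Kabanov, Liptser and Shiryaev \cite{KLS} that allows hidden variables.

\begin{lem}\label{lem.seq}
Let $U_1,\dots,U_r$ be random vectors, and let $O_i$ be a measurable function of $U_1,\dots,U_i$. Let $\mathsf K_i$ be the conditional law of $O_i$ given $U_1,\dots,U_{i-1}$. Let $P_*$ be a law with transition kernels $\mathsf K_i^*(\cdot\mid O_1,\dots,O_{i-1})$, and put $\Lambda=\sum_iH^2(\mathsf K_i,\mathsf K_i^*)$. Then, for $0<\varepsilon<1$,
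\[
\TV\big(\mathcal L(O_1,\dots,O_r),P_*\big)\le P(\Lambda>\varepsilon)+\sqrt{2\varepsilon}.
\]
\end{lem}

\begin{proof}
The joint law $P$ of $(O_i,U_i)_i$ can be generated by drawing $O_i$ from $\mathsf K_i$, and then $U_i$ from a fixed version of its conditional law given $O_i$ and the past. Let $P''$ arise by using $\mathsf K_i^*$ instead of $\mathsf K_i$ at every step. Its $O$-marginal is $P_*$. Let $P'$ arise by making this replacement only from the first index $i$ with $\sum_{j\le i}H^2(\mathsf K_j,\mathsf K_j^*)>\varepsilon$ onwards. This condition is known before $O_i$ is drawn, and $\TV(P,P')\le P(\Lambda>\varepsilon)$.

Let $H_i$ be the Hellinger distance between the $i$-th kernels of $P'$ and $P''$. Along every path, $\sum_iH_i^2\le\varepsilon$. The affinity $\int\sqrt{dP'dP''}$ is the expectation of $\prod_i(1-H_i^2)$ under the law whose kernels are the normalized geometric means of these two kernels. It is therefore at least $1-\varepsilon$. Finally, $\TV\le\sqrt2H$.
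\end{proof}

In the following, $W_j=W_{t_j}$, $X_j=\sigma(t_j)W_j$ and $\Delta W_j=W_{j+1}-W_j$. Constants depend only on $\tau$ and $\phi$, and not on $c_0\le1$.

\begin{proof}[Proof of Proposition \ref{prop}(ii)]
Given the past, $\log(X_{j+1}/X_j)$ has variance close to $(v_j+W_j^{-2})/M$. We first rewrite this variance so that it no longer involves the unobserved $W_j$. Let
\[
D_j=W_j^{-2}-X_j^{-2}=W_j^{-2}(1-e^{-2g_j}),
\]
so that $D_0=0$. For $1\le p\le d$ and $0\le k<2^p$ set
\[
\nabla_{p,k}=\begin{cases}D_{k2^{d-p}}-D_{(k-1)2^{d-p}}&k\text{ odd},\\0&k\text{ even},\end{cases}\qquad\tilde\eta_{p,k}=\eta_{p,k}+\frac{p^2}\delta\nabla_{p,k}.
\]
Define $\tilde v_j$ by the formula in (\ref{v}), with $\tilde\eta$ in place of $\eta$. Telescoping along the binary expansion of $j$ gives $\sum_p\nabla_{p,\lfloor j2^{p-d}\rfloor}=D_j$. Hence
\begin{equation}\label{match}
\tilde v_j+X_j^{-2}=v_j+W_j^{-2}.
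\end{equation}

{\em The reference law.} First reveal $X_0$ and the data up to time $t_0$. Then, for $j=0,\dots,J-1$, perform three steps.
\begin{itemize}
\item[(a)] Draw the $\eta_{p,k}$ with $k2^{d-p}=j$, and reveal the corresponding $\tilde\eta_{p,k}$. Under the reference kernel, these are independent with density $\cos^2(\pi x/2)$.
\item[(b)] Draw $z_j$ and $W_{j+1}$, and reveal $X_{j+1}$. Under the reference kernel, $\log(X_{j+1}/X_j)\sim\mathcal N(0,|\tilde v_j+X_j^{-2}|/M)$.
\item[(c)] Draw and reveal the data in $(t_j,t_{j+1}]$. Under the reference kernel, they have law $\mathcal N(X^{\rm lin},\Gamma+\tau^2\mathrm{Id})$. Here $X^{\rm lin}$ interpolates $X_j$ and $X_{j+1}$ linearly, and $\Gamma$ is the covariance of a Brownian bridge on $[t_j,t_{j+1}]$. Both are evaluated at the design points.
\end{itemize}
Finally reveal the data after time $t_J$. Their conditional law depends on the past only through $W_J=X_J$. For this last step and for the first one, the reference kernel is the true kernel. All reference kernels depend only on revealed variables. They define a law $P_*$ that does not depend on $\vartheta$.

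Let $\mathcal A=\mathcal B_I\cap\{1/b_0\le|W_t|\le b_0\text{ for }t_0\le t\le t_J\}$. Since $t_0\ge1/2$ and $h\to0$, there is a numerical $b_0$ with $P(\mathcal A^c)\le1/12$ for large $n$. We bound the contribution of each type of step to $\E[\Lambda;\mathcal A]$, using Lemma \ref{lem.hel} and the bound $|g_j|\le2a$ from (\ref{close}).

\smallskip\noindent
(a) When $\eta_{p,k}$ is drawn, $\nabla_{p,k}$ is determined by the variables drawn earlier, and $\eta_{p,k}$ is independent of them. So $\tilde\eta_{p,k}$ contributes at most $Cp^4\nabla_{p,k}^2/\delta^2$. On $\mathcal A$,
\[
|D_j-D_{j'}|\lesssim|g_j-g_{j'}|+a|W_j-W_{j'}| .
\]
By (\ref{G}), $\E[\nabla_{p,k}^2;\mathcal A]\lesssim\delta h2^{-p}+a^24^{-p}$. The total contribution is at most a constant times
\[
\delta^{-2}\sum_{p=1}^dp^4(\delta h+a^22^{-p})\lesssim L^5h/\delta+c_0^2 .
\]

\noindent
(b) Let $\mu_j=\vartheta a(\phi_I(t_{j+1})-\phi_I(t_j))-G_j/(J-j)$. For $j\le J-2$,
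\[
X_{j+1}/X_j=\exp\big(\mu_j+\sqrt{v_j/M}\,z_j\big)\,(1+\Delta W_j/W_j).
\]
If $|W_j|\ge1/b_0$, replacing the last factor by $\exp(\Delta W_j/W_j)$ changes the conditional law by $H^2\lesssim1/M$. After this replacement, the logarithm of the ratio has law $\mathcal N(\mu_j,(v_j+W_j^{-2})/M)$. By (\ref{match}), its variance is exactly that of the reference kernel. Thus the step contributes $O(1/M+M\mu_j^2)$ on $\mathcal A$. For $j=J-1$ the term with $z_j$ is absent, which adds $O(\delta^2)$. By (\ref{G}), the total contribution is at most a constant times
\[
h+\frac{a^2}h+\delta\sum_{j<J}\frac1{J-j}+\delta^2\le c_0^2+o(1).
\]

\noindent
(c) The true conditional law is $\mathcal N(\Sigma W^{\rm lin},\Sigma\Gamma\Sigma+\tau^2\mathrm{Id})$. Here $\Sigma$ is diagonal with entries $\sigma(i/n)$, and $W^{\rm lin}$ interpolates $W_j$ and $W_{j+1}$. The dimension is at most $2n/M$, and the entries of $\Gamma$ are at most $1/M$. At $t=t_j+\lambda/M$, the two means differ by
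\begin{equation}\label{mean}
(1-\lambda)\big(\sigma(t)-\sigma(t_j)\big)W_j+\lambda\big(\sigma(t)-\sigma(t_{j+1})\big)W_{j+1}.
\end{equation}
As $\sigma$ is linear on the cell, this equals $-\lambda(1-\lambda)(\sigma(t_{j+1})-\sigma(t_j))\Delta W_j$. On $\mathcal A$, the entries of $\Sigma\Gamma\Sigma-\Gamma$ are $O(a/M)$. The step therefore contributes at most a constant times
\[
\frac nM(g_{j+1}-g_j)^2(\Delta W_j)^2+\frac{n^2a^2}{M^4}.
\]
Recall that $g$ and $W$ are independent and that $n\le4M^2$. The total contribution is thus at most a constant times $\delta h+a^2+a^2hn^2/M^3\le c_0^2+o(1)$.

\smallskip
Altogether $\E[\Lambda;\mathcal A]\le Cc_0^2+o(1)$ for either $\vartheta$. Take $\varepsilon$ with $\sqrt{2\varepsilon}=1/12$. Then take $c_0$ so small that $P(\{\Lambda>\varepsilon\}\cap\mathcal A)\le1/12$ for large $n$. By Lemma \ref{lem.seq}, the law of the revealed variables is within $1/4$ of $P_*$ in total variation, for either $\vartheta$. The data are among these variables, so $\TV(P_0,P_1)\le1/2$.
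\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}(i)]
Take $M=m$ and $J=hM$. Use the same order of revelation without step (a), and let $P_*$ be the law of the revealed variables for $\vartheta=0$. For $\vartheta=1$, the function $\sigma$ equals $1+O(a)$ on $I$ and oscillates by $O(a/J)$ on each cell. In step (b) we compare
\[
\mathcal N\big(X_j+(\sigma(t_{j+1})-\sigma(t_j))W_j,\ \sigma^2(t_{j+1})/M\big)\quad\text{with}\quad\mathcal N(X_j,1/M).
\]
The expected squared Hellinger distance is $O(Ma^2/J^2+a^2)$. By (\ref{mean}) and $M^2\asymp n$, the same bound holds in step (c). Hence $\E\Lambda\lesssim a^2/h+a^2h\sqrt n\le c_0^2$. Lemma \ref{lem.seq} and Markov's inequality finish the proof.
\end{proof}

\section{Technical Results}

The following two lemmas are standard.

\begin{lem}\label{lem.sob}
Let $1/2<\alpha<1$ and let $f$ be continuous on $[0,1]$. With constants depending only on $\alpha$,
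\[
\En([0,1])\asymp\sum_{j\ge1}j^{2\alpha}\theta_j^2,\qquad\sup_{x,y\in I}(f(x)-f(y))^2\lesssim|I|^{2\alpha-1}\En(I)
\]
for every interval $I\subset[0,1]$.
\end{lem}

\begin{proof}
Extend $f$ to an even function of period two. By Parseval's identity,
\[
\int_{-1}^1(f(x+t)-f(x))^2dx=16\sum_{j\ge1}\theta_j^2\sin^2(j\pi t/2).
\]
Integrate against $|t|^{-1-2\alpha}$ over $[-1,1]$. The right side becomes comparable to $\sum_jj^{2\alpha}\theta_j^2$. The left side then lies between $\En([0,1])$ and $4\En([0,1])$, because folding the circle onto $[0,1]$ does not increase distances.

The fractional Sobolev embedding \cite[Theorem 8.2]{DPV} gives $\|g\|_\infty^2\lesssim\|g\|_2^2+\En([0,1])$ for $g=f-\theta_0$. By Jensen's inequality, $\|g\|_2^2\le\En([0,1])$. This proves the second claim for $I=[0,1]$, and rescaling gives the general case.
\end{proof}

\begin{lem}\label{lem.hel}
The following bounds hold with numerical constants.
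\begin{itemize}
\item[(i)] If $\Sigma,\Sigma'\ge\lambda\,\mathrm{Id}$ with $\lambda>0$, then
\[
H^2\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)\lesssim|\mu-\mu'|^2/\lambda+\|\Sigma-\Sigma'\|_F^2/\lambda^2 .
\]
\item[(ii)] If $\eta$ has density $\cos^2(\pi x/2)$ on $[-1,1]$, then $H^2(\mathcal L(\eta+t),\mathcal L(\eta))\lesssim t^2$ for all $t$.
\item[(iii)] If $z\sim\mathcal N(0,1)$ and $0<|t|\le1$, then $H^2(\mathcal L(e^{tz}),\mathcal L(1+tz))\lesssim t^2$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The right side bounds the Fisher information along the segment joining the two parameters, and $H^2$ is at most $1/8$ of the supremum of this information.

(ii) The square root of the density is absolutely continuous on $\mathbb R$ and has a square integrable derivative.

(iii) The Kullback--Leibler divergence dominates $H^2$. For $(e^{tz}-1)/t$ relative to $\mathcal N(0,1)$, a change of variables shows that it equals $(e^{2t^2}-2e^{t^2/2}+1)/(2t^2)-1/2=O(t^2)$.
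\end{proof}

\end{appendices}

\end{document}
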